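# On the Global Minimum of the Bethe Free Energy Function of a Group-Code Factor Graph: Subgroups, Noncommutative Rank, and the Sum-Product Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bethe partition function of a factor graph is defined through the global minimum of a function that is in general not convex, and the sum-product algorithm (SPA) need not find this minimum. We determine the minimum for every normal factor graph whose alphabets are finite groups and whose local functions are indicator functions of subgroups. It is attained by beliefs that are uniform on subgroups, and these beliefs belong to an SPA fixed point. For such factor graphs the Bethe partition function is rational, is multiplicative under graph covers, and never exceeds the partition function. For linear codes over $\mathbb F_q$, its logarithm to base $q$ is the noncommutative nullity of an explicit symbolic matrix, and a global minimizer can be computed in deterministic polynomial time. Finally, for every factor graph in this class, we run the ordinary SPA on a random terminated spatially coupled cover of polynomial size. We show that it converges to a fixed point whose normalized Bethe free energy is, in expectation, within a prescribed inverse-polynomial error of the global minimum.

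## I. Introduction

This paper is about factor graphs [1] whose local functions are hard constraints given by group codes. These are the normal realizations of Forney [2]. They include Tanner graphs, trellises, and the graphs of turbo codes and generalized low-density parity-check codes. Up to a relabeling of symbols, they also describe the posterior distribution of any of these codes after transmission over an erasure channel.

The Bethe approximation replaces the partition function $Z$ by $Z_{\mathrm B}=\exp(-\min F_{\mathrm B})$, where $F_{\mathrm B}$ is the Bethe free energy function. The usual heuristic for this minimization is the sum-product algorithm (SPA). Yedidia *et al.* [3] matched interior stationary points of $F_{\mathrm B}$ with SPA fixed points, which accounts for the global minimum when all local functions are positive. Hard constraints can push the minimum to the boundary. Huang and Vontobel [4] studied this case and obtained the following results.

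1) Some global minimizer is a limit of beliefs whose messages converge to an SPA fixed point of a modified factor graph [4, Th. 61].
2) In several small examples the minimum can be computed explicitly. One of them consists of two repetition codes joined by three edges. There $F_{\mathrm B}$ is concave, and the minimizers are SPA fixed points of the original graph [4, Sec. V].

The general result leaves open which fixed point is the global minimum and how to find it. Answers are known for a few classes. For the permanent, $F_{\mathrm B}$ is convex [5]. For attractive binary pairwise models, the minimum can be approximated by discretization [6]. For ferromagnetic Ising models with fields of one sign, the SPA finds it from a suitable initialization [7]. The related inequality $Z\ge Z_{\mathrm B}$ is known for log-supermodular models [8], and for certain Potts models and weight enumerators [9].

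### A. Outline of Results

We answer both questions for group-code factor graphs. The graph is arbitrary and the groups need not be abelian. The local functions are indicator functions, so soft channel likelihoods are not covered.

1) We show that
$$Z_{\mathrm B}=\max\ \frac{\prod_f|K_f|}{\prod_e|K_e|},$$
where the maximum is over compatible subgroups $K_f$ of the local codes and $K_e$ of the edge alphabets (Theorem 8). Moreover, the following statements hold.
   a) The minimum is attained at an SPA fixed point of the original graph.
   b) Every $M$-cover has Bethe partition function $Z_{\mathrm B}^M$ and partition function at least $Z_{\mathrm B}^M$ (Corollary 11).
   c) All minimizers and near-minimizers are controlled by two canonical families of subgroups (Theorem 12).
2) For linear codes over a finite field, computing $Z_{\mathrm B}$ is equivalent to computing a noncommutative rank, and so takes deterministic polynomial time (Theorem 14). If arbitrary cosets are allowed as local constraints, the problem becomes NP-hard (Proposition 15).
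3) The SPA itself approximates the global minimum when it is run on a random terminated spatially coupled cover (Theorem 17). For expected error $\varepsilon$ per edge, the degree of the cover is polynomial in $1/\varepsilon$, the maximum node degree, and the logarithm of the alphabet size. It does not depend on the number of nodes.

The closest earlier work is the following.

1) For vector spaces, the logarithm of the maximum in Item 1 is, up to conventions, the maximum excess of Friedman [10], who proved that it scales with the degree of a cover. The new point is that no other beliefs do better than uniform ones.
2) For two nodes carrying the same code, Item 1 is a discrete Brascamp–Lieb inequality, where subgroups are known to be extremal [11]. For binary codes this case amounts to the injective norm that Dartois and Zémor computed by matroid intersection [12].
3) Our proof of Item 1 applies the polar transform [13] to beliefs that are only locally consistent. The idea of finding extremizers of an entropy functional by doubling comes from [14]–[16].
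4) Item 3 builds on threshold saturation [17], [18], which is proved there for code ensembles by density evolution, in the limit of infinite lifting degree. We treat one given factor graph at a finite, explicit lifting degree. The authors of [17] asked whether coupling can lead to better algorithms, and structured covers are used to speed up local optimization in [19]. Our random delays play the role of the weights in the isolation lemma [20]. Passing first to a finite cover and then to an infinite cyclic one has an algebraic precedent in [21].

Section II introduces the factor graphs and the SPA. Section III determines the global minimum, Section IV treats linear codes, and Section V analyzes the SPA on coupled covers. The longer proofs are in the appendices.

### B. Basic Notations and Definitions

We write $[L]\triangleq\{1,\ldots,L\}$. Logarithms are natural unless a base is shown, and $H$ denotes entropy. All groups are finite, with identity $1$, and $[A':A]$ is the index of $A$ in $A'$. For subgroups $A\subseteq A'$ and $R\subseteq R'$ of one group,
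$$[A'\cap R:A\cap R]\le[A'\cap R':A\cap R'],\tag{1}$$
because elements in distinct cosets on the left lie in distinct cosets on the right.

## II. The Group-Code Normal Factor Graph (G-NFG)

**Example 1.** *Take the Tanner graph of a binary parity-check matrix and give every edge the alphabet $\mathbb F_2$. Put a repetition code on every bit node and a single-parity-check code on every check node. The edge labelings that satisfy all local codes correspond to the codewords.*

**Definition 2.** *A G-NFG $\mathsf N$ consists of the following objects.*

1) *A finite graph with node set $\mathcal F$ and edge set $\mathcal E$. Parallel edges are allowed, but loops and isolated nodes are not. The set of edges at $f$ is $\partial f$.*
2) *A finite group $G_e$ for every $e\in\mathcal E$.*
3) *A subgroup $C_f\subseteq\prod_{e\in\partial f}G_e$ for every $f\in\mathcal F$. The local function at $f$ is the indicator function of $C_f$.*

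*A configuration $(x_e)_{e\in\mathcal E}$ is valid if $(x_e)_{e\in\partial f}\in C_f$ for all $f$. The partition function $Z(\mathsf N)$ is the number of valid configurations. We write $\pi_e$ for the projection onto $G_e$, and set*
$$d\triangleq\max_f|\partial f|,\qquad \ell\triangleq\max_e\log_2|G_e|,\qquad \Lambda\triangleq\sum_e\log|G_e|.$$

Suppose that the local constraints are left cosets of subgroups and that a valid configuration $x$ exists. Multiplying by $x_e^{-1}$ on each edge then gives a G-NFG. This is the relabeling needed for erasure channels.

**Definition 3.** *The local marginal polytope $\mathcal B(\mathsf N)$ consists of all families $\beta$ of distributions $\beta_f$ on $C_f$ and $\beta_e$ on $G_e$ such that $\beta_e$ is the $e$-marginal of $\beta_f$ whenever $e\in\partial f$. Since the local functions are indicator functions, the Bethe free energy function [3] is $F_{\mathrm B}=-H_{\mathrm B}$, where*
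$$H_{\mathrm B}(\beta)\triangleq\sum_fH(\beta_f)-\sum_eH(\beta_e).$$
*The Bethe partition function is $Z_{\mathrm B}(\mathsf N)\triangleq\exp\big(\max_{\beta\in\mathcal B(\mathsf N)}H_{\mathrm B}(\beta)\big)$.*

**Definition 4.** *A subcode $K$ of $\mathsf N$ is a family of subgroups $K_f\subseteq C_f$ and $K_e\subseteq G_e$ with $\pi_e(K_f)\subseteq K_e$ whenever $e\in\partial f$. It is trim if all these last inclusions are equalities. We define*
$$\chi(K)\triangleq\sum_f\log|K_f|-\sum_e\log|K_e|,\qquad \chi^*\triangleq\max_K\chi(K),$$
*and call $K$ optimal if $\chi(K)=\chi^*$. Subcodes are ordered by componentwise inclusion.*

The uniform distributions on a trim subcode $K$ form a point $\beta^K\in\mathcal B(\mathsf N)$, and $H_{\mathrm B}(\beta^K)=\chi(K)$.

**Lemma 5.** *Every subcode $K$ contains a largest trim subcode $K^\circ$, and $\chi(K^\circ)\ge\chi(K)$.*

*Proof.* Suppose that $e$ joins $f$ and $f'$ and that $\pi_e(K_f)\ne K_e$. Replace $K_e$ by $\pi_e(K_f)$, and replace $K_{f'}$ by $\{x\in K_{f'}:x_e\in\pi_e(K_f)\}$. The group $K_{f'}$ shrinks by a factor of at most $[K_e:\pi_e(K_f)]$, so $\chi$ does not decrease. The new subcode still contains every trim subcode of $K$. Repeat this step until the subcode is trim. ∎

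**Definition 6.** *A port is a pair $h=(f,e)$ with $e\in\partial f$, and $\bar h$ denotes the other port of $e$. The SPA [1] updates the message that $f$ sends along $e$ by*
$$\mu_h(x)\propto\sum_{c\in C_f:\,c_e=x}\ \prod_{e'\in\partial f\setminus\{e\}}\mu_{\overline{(f,e')}}(c_{e'}).$$
*The belief at a node is the normalized product of its local function and its incoming messages. The belief at an edge is the normalized product of its two messages.*

Suppose that every $\mu_h$ is uniform on a subgroup $P_h$. The nonempty fibers of a homomorphism have equal size, so the updated message is uniform on the subgroup
$$T_h(P)\triangleq\big\{c_e:\ c\in C_f,\ \ c_{e'}\in P_{\overline{(f,e')}}\text{ for all }e'\in\partial f\setminus\{e\}\big\}.$$
All normalization constants are positive, and the beliefs are uniform on
$$K_f(P)\triangleq C_f\cap\prod_{e\in\partial f}P_{\overline{(f,e)}},\qquad K_e(P)\triangleq P_h\cap P_{\bar h}.$$
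The map $T$ preserves inclusion. We call $P$ a *subsolution* if $P\subseteq T(P)$, and we set
$$B(P)\triangleq\sum_f\log|K_f(P)|-\sum_e\log|K_e(P)|.$$

For $h=(f,e)$, the projection $\pi_e$ maps $K_f(P)$ onto $P_{\bar h}\cap T_h(P)$. Neither its kernel nor $T_h(P)$ depends on $P_{\bar h}$. Hence enlarging $P_{\bar h}$ from $A$ to $A'$ multiplies $|K_f(P)|$ by
$$[A'\cap T_h(P):A\cap T_h(P)].\tag{2}$$

Item 2 of the next lemma has a counterpart for Ising models in [7].

**Lemma 7.** *The following statements hold.*

1) *If $P=T(P)$, then $K(P)$ is a trim subcode and $\chi(K(P))=B(P)$.*
2) *Start from a subsolution and update one message at a time. Then the messages increase to a fixed point, and no update decreases $B$.*
3) *Start the SPA from uniform messages. Then the messages decrease to a fixed point whose beliefs are uniform on the largest trim subcode of $\mathsf N$.*

*Proof.* For Item 1, note that $\pi_e(K_f(P))=P_{\bar h}\cap T_h(P)=K_e(P)$.

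For Item 2, replace $A=P_{\bar h}$ by $A'=T_{\bar h}(P)$. The result is again a subsolution. By (2), the function $B$ changes by
$$\log[A'\cap T_h(P):A\cap T_h(P)]-\log[A'\cap P_h:A\cap P_h],\tag{3}$$
which is non-negative by (1).

For Item 3, the iterates decrease by monotonicity, and they contain every subsolution. The edge groups of any trim subcode form a subsolution. The claim now follows from Item 1. ∎

## III. The Subgroup Formulation of the Bethe Partition Function

### A. The Global Minimum

**Theorem 8.** *For every G-NFG $\mathsf N$,*
$$Z_{\mathrm B}(\mathsf N)=e^{\chi^*}=\max_K\frac{\prod_f|K_f|}{\prod_e|K_e|}.$$
*A trim optimal subcode exists. For every such subcode $K$, the point $\beta^K$ is a global minimizer of $F_{\mathrm B}$ and is the collection of beliefs of an SPA fixed point of $\mathsf N$.*

The main task is the upper bound on $H_{\mathrm B}$. We prove it for beliefs with side information, because this larger class is closed under the polar transform.

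**Definition 9.** *A conditional belief $\xi=(X,Y)$ consists of finite sets $\mathcal Y_e$ and, for every node $f$, a joint law of*
$$X_f=(X_e)_{e\in\partial f}\in C_f\qquad\text{and}\qquad Y_f=(Y_e)_{e\in\partial f}\in\prod_{e\in\partial f}\mathcal Y_e.$$
*The two ends of an edge $e$ must induce the same law of $(X_e,Y_e)$. No joint law across different nodes is assumed. For $t\in\mathbb R$, we define*
$$H_t(\xi)\triangleq\sum_fH(X_f|Y_f)-t\sum_eH(X_e|Y_e),\qquad \chi_t(K)\triangleq\sum_f\log|K_f|-t\sum_e\log|K_e|.$$

Given $\xi=(X,Y)$ and $\xi'=(X',Y')$, take them to be independent at every node and set
$$\xi*\xi'\triangleq\big(XX',\,(Y,Y')\big),\qquad \xi\circ\xi'\triangleq\big(X',\,(XX',Y,Y')\big).$$
Both are conditional beliefs, because each $C_f$ is a group under componentwise multiplication. The map $(x,x')\mapsto(xx',x')$ is a bijection. The chain rule, applied at every node and every edge, therefore gives
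$$H_t(\xi)+H_t(\xi')=H_t(\xi*\xi')+H_t(\xi\circ\xi').\tag{4}$$

**Proposition 10.** *For every conditional belief $\xi$ and every $t\in\mathbb R$, we have $H_t(\xi)\le\max_K\chi_t(K)$.*

*Proof.* See Appendix A. ∎

*Proof of Theorem 8.* Proposition 10 with $t=1$ and constant $Y$ gives $H_{\mathrm B}\le\chi^*$. By Lemma 5 there is a trim optimal subcode, and every such subcode $K$ attains this bound.

Start from the subsolution $P_{(f,e)}=K_e$. Optimality gives $K_f(P)=K_f$, so $B(P)=\chi^*$. Now update one message at a time. By Lemma 7, $B$ never decreases and its final value is at most $\chi^*$. Hence (3) vanishes at every step.

We claim that $K_f(P)=K_f$ for all $f$ throughout. If this holds before a step, then $A'\cap P_h$ is the projection of the group at the sending node, and so equals $K_e$. Since $K_e\subseteq A\cap P_h$, the second term in (3) is zero. Then so is the first, and the group at the receiving node does not change. Thus the final fixed point has beliefs $\beta^K$. ∎

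### B. Graph Covers

An $M$-cover $\tilde{\mathsf N}$ of $\mathsf N$ has $M$ copies of every node. For every edge of $\mathsf N$, the copies of its two ends are joined by a perfect matching. Alphabets and local codes are inherited. In a uniformly random $M$-cover, these matchings are independent and uniform.

A point $\beta\in\mathcal B(\tilde{\mathsf N})$ defines a conditional belief $\xi_\beta$ on $\mathsf N$. At $f$, choose a uniformly random copy of $f$, draw $X_f$ from its belief, and let $Y_e$ name the incident copy of $e$. Then
$$H_1(\xi_\beta)=\frac1MH_{\mathrm B}(\beta).\tag{5}$$

**Corollary 11.** *For every G-NFG $\mathsf N$ and every $M$-cover $\tilde{\mathsf N}$,*
$$Z(\tilde{\mathsf N})\ge Z_{\mathrm B}(\tilde{\mathsf N})=Z_{\mathrm B}(\mathsf N)^M.$$
*In particular, $Z(\mathsf N)\ge Z_{\mathrm B}(\mathsf N)$. Moreover, $Z_{\mathrm B}(\mathsf N)$ is the infimum of $Z(\tilde{\mathsf N})^{1/M}$ over all finite covers.*

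*Proof.* Lifting a minimizer gives $Z_{\mathrm B}(\tilde{\mathsf N})\ge Z_{\mathrm B}(\mathsf N)^M$. The reverse inequality follows from (5) and Proposition 10.

Let $K$ be a subcode of any G-NFG, and orient every edge as $e=(f,f')$. The group $\prod_fK_f$ acts on the set $\prod_eK_e$ by
$$y_e\mapsto\pi_e(x_f)\,y_e\,\pi_e(x_{f'})^{-1}.$$
The stabilizer of the all-identity point consists of valid configurations. By the orbit–stabilizer theorem it has at least $e^{\chi(K)}$ elements. Theorem 8 now gives $Z\ge Z_{\mathrm B}$.

The last claim follows from Vontobel's theorem [22] that $Z_{\mathrm B}(\mathsf N)=\limsup_{M\to\infty}(\mathbb E\,Z(\tilde{\mathsf N}))^{1/M}$ for uniformly random $M$-covers. ∎

### C. The Locations of the Global Minimum

We call $\mathsf N$ trim if $\pi_e(C_f)=G_e$ whenever $e\in\partial f$. The supports of any $\beta\in\mathcal B(\mathsf N)$ generate a trim subcode. Hence restricting $\mathsf N$ to its largest trim subcode makes it trim without changing $\mathcal B(\mathsf N)$ or $F_{\mathrm B}$.

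Let $\Delta>0$ be such that every non-optimal subcode has $\chi(K)\le\chi^*-\Delta$. If all alphabets are $p$-groups for one prime $p$, we may take $\Delta=\log p$.

**Theorem 12.** *Let $\mathsf N$ be a trim G-NFG.*

1) *There is a smallest optimal subcode $K^-$ and a largest optimal subcode $K^+$. The groups $K_e^-$ and $K_e^+$ are normal in $G_e$.*
2) *Let $\beta\in\mathcal B(\tilde{\mathsf N})$ for an $M$-cover $\tilde{\mathsf N}$, and put $\delta=\chi^*-H_{\mathrm B}(\beta)/M$. For a copy $\tilde e$ of $e$, let $X_{\tilde e}$ have law $\beta_{\tilde e}$, and let $U_e$ be independent and uniform on $K_e^-$. Then*
$$\frac1M\sum_{\tilde e}H(K_e^+X_{\tilde e})\le\frac{\Lambda\delta}{\Delta},\qquad \frac1M\sum_{\tilde e}\big(H(U_eX_{\tilde e})-H(X_{\tilde e})\big)\le\frac{\Lambda\delta}{\Delta}.$$
*Here the sums run over all edges of $\tilde{\mathsf N}$, and $K_e^+X_{\tilde e}$ is the coset containing $X_{\tilde e}$.*

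*In particular, at every global minimizer, $\beta_e$ is supported on one coset of $K_e^+$ and is invariant under $K_e^-$.*

*Proof.* See Appendix B. ∎

## IV. The Analysis of Linear G-NFGs

**Example 13.** *Consider Example 1 with $n$ bit nodes. In a trim subcode, the nontrivial edge groups are exactly those incident on some set $S$ of bit nodes. A check node with $j\ge1$ such edges can contribute dimension $j-1$, and no more. Let $\Gamma(S)$ be the set of these check nodes. Theorem 8 and the deficiency form of Hall's theorem give*
$$\log_2Z_{\mathrm B}=\max_S\big(|S|-|\Gamma(S)|\big)=n-\nu,$$
*where $\nu$ is the size of a maximum matching in the Tanner graph. Thus the Bethe approximation replaces the rank of the parity-check matrix by its term rank.*

For general local codes, noncommutative rank takes the place of the matching number. Let $A_1,\ldots,A_r:V\to V'$ be linear maps over $\mathbb F_q$. The noncommutative rank $\operatorname{ncrk}A$ of $A=\sum_iz_iA_i$ is its rank over the free skew field in $z_1,\ldots,z_r$. We use two known results, which extend to rectangular matrices by padding with zeros.

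1) Fortin and Reutenauer [23, Th. 1] proved that
$$\dim V-\operatorname{ncrk}A=\max_{V_0\subseteq V}\Big(\dim V_0-\dim\sum_iA_iV_0\Big),\tag{6}$$
where $V_0$ ranges over subspaces.
2) Ivanyos, Qiao, and Subrahmanyam [24, Th. 1.5 and Cor. 1.7] compute a maximizing subspace in deterministic polynomial time.

A G-NFG is *linear* over $\mathbb F_q$ if all $G_e$ are vector spaces over $\mathbb F_q$ and all $C_f$ are subspaces. We assume that the $C_f$ are given by generator matrices. For a port $h=(f,e)$, let $A_h:\bigoplus_{f'}C_{f'}\to\bigoplus_{e'}G_{e'}$ act as $\pi_e:C_f\to G_e$ on the summand $C_f$ and as zero on the other summands. Put $A_{\mathsf N}\triangleq\sum_hz_hA_h$.

**Theorem 14.** *The following statements hold.*

1) *For every linear G-NFG over $\mathbb F_q$,*
$$\log_qZ_{\mathrm B}(\mathsf N)=\sum_f\dim C_f-\operatorname{ncrk}A_{\mathsf N}.$$
*Bases for a trim optimal subcode, and hence a global minimizer of $F_{\mathrm B}$, can be computed in deterministic polynomial time.*
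2) *From any $A=\sum_iz_iA_i$ one can construct, in polynomial time, a linear G-NFG with two nodes and $\log_qZ_{\mathrm B}=\dim V-\operatorname{ncrk}A$.*

*Proof.* The steps in Lemma 5 preserve subspaces, so the restriction of $\mathsf N$ to its largest trim subcode is linear. Multiplication by a nonzero scalar permutes the optimal subcodes of this restriction, and so fixes $K^-$. Therefore $\chi^*$ is attained by a subcode that consists of $\mathbb F_q$-subspaces.

For Item 1, a subcode $K$ of subspaces gives $V_0=\bigoplus_fK_f$, whose value in (6) is at least $\chi(K)/\log q$. Conversely, given $V_0$, let $K_f$ be its projection onto $C_f$, and put $K_e=\pi_e(K_f)+\pi_e(K_{f'})$ for $e=(f,f')$. Then
$$\sum_hA_hV_0=\bigoplus_eK_e,\qquad \dim V_0\le\sum_f\dim K_f.$$
So $\chi(K)/\log q$ is at least the value of $V_0$. This proves the formula. The algorithm computes a maximizing $V_0$, forms $K$, and applies Lemma 5.

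For Item 2, join two nodes by $r$ edges with alphabet $V$. Give them the codes
$$\{(v,\ldots,v):v\in V\}\qquad\text{and}\qquad\Big\{(v_1,\ldots,v_r):\sum_iA_iv_i=0\Big\}.$$
For edge subspaces $K_1,\ldots,K_r$, the largest admissible node groups give
$$\frac{\chi(K)}{\log q}=\dim\bigcap_iK_i-\dim\sum_iA_iK_i.$$
This does not decrease when every $K_i$ is replaced by $\bigcap_iK_i$. Its maximum is therefore (6). ∎

The graph in Item 2 has the shape of the example in [4, Sec. V], with one repetition code replaced by a general linear code.

The existence of a valid configuration matters, even though $Z$ is easy to compute for all affine constraints.

**Proposition 15.** *Allow each $C_f$ in Definitions 2 and 3 to be an affine subspace, with all alphabets equal to $\mathbb F_2$ and with no valid configuration required. Then approximating $Z_{\mathrm B}$ within a factor of $2$ is NP-hard.*

*Proof.* See Appendix C. ∎

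## V. The Analysis of the SPA for General G-NFGs

The SPA on $\mathsf N$ can miss the global minimum. For instance, take three bit nodes and four check nodes in Example 13, with every check involving all three bits. The uniform messages form a fixed point with $F_{\mathrm B}=\log2$, while the minimum is $0$. The same fixed point exists on every cover. We now show that terminating a suitable cover removes this difficulty for every G-NFG.

**Definition 16.** *For positive integers $M$, $W$, and $L$, the terminated coupled cover $\mathsf N_L$ is the random G-NFG constructed as follows.*

1) *Take a uniformly random $M$-cover $\tilde{\mathsf N}$. Orient its edges according to a fixed orientation of $\mathsf N$.*
2) *Give each edge $e$ of $\tilde{\mathsf N}$ an independent delay $\tau_e$, uniform on $\{0,\ldots,W-1\}$.*
3) *For every node $u$ of $\tilde{\mathsf N}$ and every $i\in\mathbb Z$, create a node $(u,i)$ with code $C_u$. For every edge $e=(u,v)$, join $(u,i)$ to $(v,i+\tau_e)$ by an edge $(e,i)$.*
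4) *Keep the nodes with $i\in[L]$ and the edges incident on them. Close each dangling edge with a terminal node of degree one and code $\{1\}$.*

For given $M$, $W$, and $L$, the wiring of $\mathsf N_L$ does not depend on the local codes.

**Theorem 17.** *Let $\mathsf N$ be a G-NFG, and let*
$$W\ge2,\qquad L=W^2,\qquad M\ge9d^6\ell^2W^8.$$
*Started from uniform messages, the SPA on $\mathsf N_L$ reaches a fixed point within $4\ell ML|\mathcal E|$ iterations. Let $\hat\beta$ be its beliefs, and put*
$$\delta\triangleq\frac{F_{\mathrm B}(\hat\beta)}{ML}-\min_{\beta\in\mathcal B(\mathsf N)}F_{\mathrm B}(\beta).$$
*Then $\delta\ge0$ always, and*
$$\mathbb E\,\delta\le\frac{7\Lambda}{W}.$$

*Proof.* The main steps are as follows.

- If the cover is terminated only on the left, each message is an increasing function of the position $i$. The increments of the node terms of $B$ then pay for those of the edge terms, except when the two messages on an edge increase together.
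- If these two messages do not depend on the delay of their edge, such coincidences cost a fraction $1/W$ on average.
- We obtain this independence by computing every message with its receiver silenced. An exchangeability argument shows that the resulting messages form a subsolution at most nodes.
- Lemmas 5 and 7 transfer the resulting bound to the fixed point that the SPA actually reaches.

The full proof is in Appendix D. ∎

**Corollary 18.** *In the setting of Theorem 17, each of the following conclusions holds with probability at least $3/4$.*

1) *If all alphabets are $p$-groups for one prime $p$ and $W\ge28\Lambda/\log p$, then*
$$\log_pZ_{\mathrm B}(\mathsf N)=\Big\lceil\frac{H_{\mathrm B}(\hat\beta)}{ML\log p}\Big\rceil.$$
2) *Suppose that $\mathsf N$ is trim and $W\ge200\Lambda^2/\Delta$. Then, for every $e\in\mathcal E$, more than half of the $ML$ edges $(\tilde e,i)$, with $\tilde e$ a copy of $e$ and $i\in[L]$, have a belief that is uniform on a group between $K_e^-$ and $K_e^+$. If the optimal subcode is unique, a majority vote therefore returns it.*

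*Proof.* In Item 1, $\log_pZ_{\mathrm B}(\mathsf N)$ is an integer by Theorem 8. Markov's inequality gives $\Pr(\delta\ge\log p)\le1/4$.

For Item 2, regard $\hat\beta$ as beliefs on an $ML$-cover, as in the first paragraph of Appendix D. An edge whose group is not between $K_e^-$ and $K_e^+$ contributes at least $\log2$ to one of the two sums in Theorem 12. The expected number of such edges is thus at most
$$\frac{14\Lambda^2ML}{\Delta W\log2}<\frac{ML}8.$$
Apply Markov's inequality again. ∎

For linear codes, every SPA update is a Gaussian elimination. Theorem 14 and Corollary 18 thus show that the SPA computes the noncommutative rank over a finite field in randomized polynomial time.

## VI. Conclusion

For factor graphs whose local functions are indicator functions of group codes, we have reduced the global minimization of the Bethe free energy function to a maximization over subgroups. Two techniques were used.

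1) The polar transform conserves the Bethe entropy and drives near-optimal conditional beliefs toward uniform distributions on cosets. This identifies the minimum.
2) Random delays and termination make the largest SPA fixed point nearly optimal on a cover of polynomial size. This gives a way to reach the minimum by message passing.

We have not optimized the exponents in Theorem 17. It would be interesting to know whether an explicit cover of polynomial size can replace the random one.

## Appendix A: Proof of Proposition 10

Let $c\triangleq\sup_\xi H_t(\xi)$, which is finite, and put $\delta(\xi)\triangleq c-H_t(\xi)\ge0$. By (4),
$$\delta(\xi*\xi)\le2\delta(\xi).$$
Let $a$ range over all nodes and edges, and put $s(\xi)\triangleq\sum_aH(X_a|Y_a)$. This sum is bounded by a constant $s_{\max}$. For distributions $p,p'$ on a group, the convolution satisfies
$$H(p*p')\ge\max\{H(p),H(p')\}.\tag{7}$$
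Hence no term of $s$ decreases when $\xi$ is replaced by $\xi*\xi$.

*Step 1: passing to a limit.* Given $n$, choose $\xi_0$ with $\delta(\xi_0)\le4^{-n}$, and put $\xi_{j+1}=\xi_j*\xi_j$. For some $j<n$, the conditional belief $\xi^{(n)}\triangleq\xi_j$ satisfies
$$\delta(\xi^{(n)})\le2^{-n},\qquad s(\xi^{(n)}*\xi^{(n)})-s(\xi^{(n)})\le s_{\max}/n.\tag{8}$$
Let $\rho_a^{(n)}$ be the law of the random probability vector $\Pr(X_a=\cdot\,|Y_a)$ under $\xi^{(n)}$. It lives on a compact simplex that does not depend on $n$. Along a subsequence, $\rho_a^{(n)}$ converges weakly to some $\rho_a$ for every $a$. By (8) and continuity,
$$c=\sum_f\int H\,d\rho_f-t\sum_e\int H\,d\rho_e,\tag{9}$$
and, for every $a$,
$$\iint\big(2H(p*p')-H(p)-H(p')\big)\,d\rho_a(p)\,d\rho_a(p')=0.$$
Together with (7), this shows that $H(p*p')=H(p)=H(p')$ for all $p,p'$ in the support of $\rho_a$.

*Step 2: finding the subgroups.* Write $xp$ for the left translate of $p$ by $x$, and let $\operatorname{St}(p)\triangleq\{x:xp=p\}$. Take $p,p'$ in the support of $\rho_a$, and let $A$ be the support of $p$.

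We have $p*p'=\sum_xp(x)\,xp'$, and every translate $xp'$ has entropy $H(p')$. By strict concavity of entropy, the translates with $x\in A$ coincide. Thus
$$A^{-1}A\subseteq\operatorname{St}(p').\tag{10}$$
The set $A$ is a union of cosets $\operatorname{St}(p)x$, and $p$ is constant on each of them. Taking $p'=p$ in (10) gives
$$|\operatorname{St}(p)|\le|A|\le|A^{-1}A|\le|\operatorname{St}(p)|.$$
So $p$ is uniform on one coset of $\operatorname{St}(p)$, and $A^{-1}A=\operatorname{St}(p)$.

Now (10) and symmetry give $\operatorname{St}(p)=\operatorname{St}(p')$. Call this common subgroup $K_a$. Then $\int H\,d\rho_a=\log|K_a|$.

*Step 3: compatibility.* Let $e\in\partial f$ and $k\in K_f$. The integral $\int\|kp-p\|_1\,d\rho_f^{(n)}(p)$ is the $\ell_1$-distance between the laws of $(kX_f,Y_f)$ and $(X_f,Y_f)$. Taking marginals does not increase this distance, so
$$\int\|k_ep-p\|_1\,d\rho_e^{(n)}(p)\le\int\|kp-p\|_1\,d\rho_f^{(n)}(p).$$
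The right-hand side tends to zero along the subsequence. Hence $k_e$ stabilizes every $p$ in the support of $\rho_e$, which means that $k_e\in K_e$.

Thus $K$ is a subcode, and (9) reads $c=\chi_t(K)$. ∎

## Appendix B: Proof of Theorem 12

We may assume that $\Lambda>0$. Put $\theta=\Delta/\Lambda$. Among the optimal subcodes, choose $K^+$ to maximize and $K^-$ to minimize $\sum_e\log|K_e|$. Call the two values $s^+$ and $s^-$. This sum always lies in $[0,\Lambda]$, so the definition of $\Delta$ gives
$$\max_K\chi_{1-\theta}(K)=\chi^*+\theta s^+,\qquad \max_K\chi_{1+\theta}(K)=\chi^*-\theta s^-.$$
For a conditional belief, write $\delta(\xi)=\chi^*-H_1(\xi)\ge0$ and $\Sigma(\xi)=\sum_eH(X_e|Y_e)$. Proposition 10 with $t=1\pm\theta$ yields
$$s^--\delta(\xi)/\theta\le\Sigma(\xi)\le s^++\delta(\xi)/\theta.\tag{11}$$

For an optimal subcode $K$, define $\xi_K=(X',Y')$ by taking $X'_f$ uniform on $C_f$ and letting $Y'_e$ be the coset $X'_eK_e$. This is a conditional belief because $\mathsf N$ is trim. Optimality forces $K_f=C_f\cap\prod_{e\in\partial f}K_e$. Therefore $H(X'_f|Y'_f)=\log|K_f|$ and $\delta(\xi_K)=0$.

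Let $\xi=(X,Y)$ be any conditional belief. By (4), both $\delta(\xi_K*\xi)$ and $\delta(\xi_K\circ\xi)$ are at most $\delta(\xi)$. Let $U_e^K$ be independent and uniform on $K_e$. Given $Y'_e$, the variable $X'_e$ is distributed as a fixed left translate of $U_e^K$. Hence
$$\Sigma(\xi_K*\xi)=\sum_eH(U_e^KX_e|Y_e)=\sum_e\big(\log|K_e|+H(K_eX_e|Y_e)\big).$$
The chain rule gives
$$\Sigma(\xi_K\circ\xi)=\sum_e\log|K_e|+\Sigma(\xi)-\Sigma(\xi_K*\xi).$$
Apply the upper bound in (11) to $\xi_{K^+}*\xi$ and the lower bound to $\xi_{K^-}\circ\xi$. With $U_e=U_e^{K^-}$, we obtain
$$\sum_eH(K_e^+X_e|Y_e)\le\frac{\delta(\xi)}\theta,\qquad \sum_e\big(H(U_eX_e|Y_e)-H(X_e|Y_e)\big)\le\frac{\delta(\xi)}\theta.\tag{12}$$
For $\xi=\xi_\beta$ this is Item 2. All terms in (12) are non-negative, so they vanish when $\delta(\xi)=0$. Together with strict concavity of entropy, this gives the last sentence of the theorem.

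For Item 1, apply (12) to $\xi=\xi_K$ with $K$ optimal. For every $g\in G_e$ we get $gK_e\subseteq K_e^+g$ and $K_e^-gK_e=gK_e$. That is,
$$gK_eg^{-1}\subseteq K_e^+,\qquad g^{-1}K_e^-g\subseteq K_e.$$
Taking $g=1$ shows that $K^-\subseteq K\subseteq K^+$, since the edge groups of an optimal subcode determine its node groups. Taking $K=K^\pm$ proves normality. ∎

## Appendix C: Proof of Proposition 15

Take a graph with $m$ edges and no isolated vertices. Let $\kappa$ be the least number of edges left uncut by a bipartition. Computing $\kappa$ is NP-hard [25]. Put $J=3m+3$ and build the following factor graph.

1) For every vertex $v$, create a repetition node. Join it by $J\deg v+1$ parallel edges to a second repetition node that has no other edges.
2) For every edge $a=\{u,v\}$, create a repetition node. Join it by $J$ parallel edges to a second repetition node that has no other edges.
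3) For every $a=\{u,v\}$, create an odd-parity check of degree four. It has one edge to the node of $u$, one to the node of $v$, and two to the node of $a$.

Given beliefs $\beta$, let $\epsilon_v,\epsilon_a\in[0,1/2]$ be the probabilities of the less likely symbol at these repetition nodes. Let $h_2$ be the binary entropy function in bits. Each check has eight valid words. Collecting the node and edge terms gives
$$\frac{H_{\mathrm B}(\beta)}{\log2}\le3m-J\sum_{a=\{u,v\}}\big(h_2(\epsilon_a)+h_2(\epsilon_u)+h_2(\epsilon_v)\big).$$

Assign to every vertex a most likely symbol, and suppose that $a=\{u,v\}$ is uncut. Under the belief of its check, the symbols from $u$ and $v$ agree with probability at least $1-\epsilon_u-\epsilon_v$. Whenever they agree, the two symbols from $a$ differ, and this has probability at most $2\epsilon_a$. Thus $2\epsilon_a+\epsilon_u+\epsilon_v\ge1$. Since $h_2(\epsilon)\ge2\epsilon$ on $[0,1/2]$, we get
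$$\log_2Z_{\mathrm B}\le3m-J\kappa.$$

Conversely, fix the vertex symbols according to an optimal bipartition. For a cut edge $a$, fix its symbol to $0$. For an uncut edge, make its symbol uniform, and let the check's belief be uniform on the two words in which the symbols from $a$ differ. These beliefs are locally consistent, and they show that $\log_2Z_{\mathrm B}\ge-J\kappa$.

Since $J>3m+2$, an approximation of $\log_2Z_{\mathrm B}$ within $1$ determines $\kappa$. ∎

## Appendix D: Proof of Theorem 17

The graph $\mathsf N_L$ has at most $4ML|\mathcal E|$ ports, and each message can strictly decrease at most $\ell$ times. This gives the bound on the number of iterations. By Lemma 7, $\hat\beta$ is uniform on the largest trim subcode $\hat K$ of $\mathsf N_L$. This subcode is trivial on the edges at terminal nodes. Reducing positions modulo $L$ therefore turns it into a trim subcode of an $ML$-cover of $\mathsf N$, with the same value of $\chi$. By Corollary 11,
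$$\delta=\chi^*-\frac{\chi(\hat K)}{ML}\ge0.$$

It remains to bound $\chi(\hat K)$ from below. From now on, nodes $u,v,w$, edges $e$, and ports $h,k$ belong to $\tilde{\mathsf N}$. For a port $h$ at $u$ whose edge $e$ leads to $v$, define $\tau_h=\pm\tau_e$ so that $(u,i)$ is joined to $(v,i+\tau_h)$.

### A. Messages with Silent Nodes

Let $S$ be a set of nodes of $\tilde{\mathsf N}$, which we call *silent*. On the infinite graph of Definition 16, Item 3, update the message leaving $(u,i)$ through $h=(u,e)$ as follows.

- If $u\in S$, the message is $G_e$.
- If $u\notin S$ and $i\le0$, the message is $\{1\}$.
- Otherwise, it is given by the SPA rule.

Iterate this update from the full groups. Every message decreases and stabilizes. The limits $P_h^S(i)$ form a fixed point, which contains every family that is contained in its own update. They have the following properties.

1) $P_h^S(i)$ is increasing in $i$ and in $S$. This follows by induction on the iterations.
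2) $P^S$ does not depend on the delay of an edge with a silent end. Indeed, a silent node ignores its inputs and sends the same message at all positions.
3) Let $L'\ge1$, and extend a trim subcode of $\mathsf N_{L'}$ by trivial groups. Each of its edge groups lies in both messages of $P^S$ on that edge. Indeed, these edge groups form a family that is contained in its own update.

Now put each node into $S$ independently with probability
$$\eta\triangleq\frac1{(d+1)W},$$
independently of the cover and the delays. For a port $h$ whose edge leads to $v$, define
$$P_h(i)\triangleq\begin{cases}P_h^{S\cup\{v\}}(i)&i\ge1,\\ \{1\}&i\le0.\end{cases}$$
These messages increase with $i$ and have Property 3. By Property 2, neither $P_h$ nor $P_{\bar h}$ depends on the delay of their common edge.

Call a node $u$ *good* if the following two conditions hold, and *bad* otherwise.

- Neither $u$ nor any of its neighbors is in $S$.
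- For all distinct ports $h,k$ at $u$, with $h$ leading to $w$,
$$P_{\bar k}^{S\cup\{u,w\}}(j)=P_{\bar k}^{S\cup\{u\}}(j)\qquad\text{for all }-W<j<L+W.\tag{13}$$

**Lemma 19.** *Every node is bad with probability at most $2/W$.*

*Proof.* Fix a node $f$ of $\mathsf N$, two distinct edges $e_1,e_2\in\partial f$, and a position $j$. For each copy $u$ of $f$, let $k(u)$ be its port over $e_1$, and let $w(u)$ be its neighbor over $e_2$. Put
$$\phi_u(S)\triangleq\log_2\big|P^S_{\overline{k(u)}}(j)\big|\in[0,\ell],\qquad \zeta_u\triangleq\mathbf 1\{w(u)\in S\}-\eta.$$
The difference $\phi_u(S\cup\{u,w(u)\})-\phi_u(S\cup\{u\})$ is non-negative. It is at least $1$ when the corresponding instance of (13) fails.

Adding a node to $S$ has the same effect on the law of $S$ as conditioning on its membership. Let $S_f$ be the set of silent copies of $f$. By symmetry among the copies of $f$, the expected difference equals
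$$\frac1{\eta^2}\,\mathbb E\big[\mathbf 1\{u\in S\}\,\phi_u(S)\,\zeta_u\big]=\frac1{M\eta^2}\,\mathbb E\sum_{u'\in S_f}\phi_{u'}(S)\,\zeta_{u'}.\tag{14}$$

Take the copies of $e_2$ that are incident on $S_f$, and permute their endpoints in $S_f$ uniformly at random. This preserves the joint law of the cover, the delays, and $S$. It does not change $P^S$, because all permuted endpoints are silent. It does not move the copies of $e_1$. So it fixes the numbers $\phi_u(S)$ and permutes the numbers $\zeta_u$, $u\in S_f$. We may therefore replace each $\phi_{u'}(S)$ in (14) by the average of these numbers over $S_f$.

The nodes $w(u)$ are distinct and are not copies of $f$. Hence $\mathbb E\big(\sum_{u\in S_f}\zeta_u\big)^2\le M\eta^2$, and (14) is at most
$$\frac{\ell}{M\eta^2}\,\mathbb E\Big|\sum_{u\in S_f}\zeta_u\Big|\le\frac{\ell}{\eta\sqrt M}.$$
In (13) there are at most $d(d-1)$ pairs of ports and at most $3L$ positions. A node is thus bad with probability at most
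$$(d+1)\eta+\frac{3d(d-1)L\ell}{\eta\sqrt M}\le\frac1W+\frac{3d^3\ell W^3}{\sqrt M}\le\frac2W.\qquad∎$$

### B. A Subsolution with a Large Value of $B$

Let $\mathsf N'$ be obtained from $\mathsf N_L$ by two relaxations.

- At every $(u,i)$ with $u$ bad, replace the local code by the full product of the edge alphabets.
- At every terminal node that stands for a position greater than $L$, replace $\{1\}$ by the full edge alphabet.

Let each node of $\mathsf N'$, including each terminal node, send the messages $P_h(i)$ of the position that it stands for. Call this family $P$.

The family $P$ is a subsolution on $\mathsf N'$. This is clear at terminal nodes and at bad nodes. Let $u$ be good, let $i\in[L]$, and let $h$ be a port at $u$ leading to $w$. Then $P_h(i)$ is the SPA update of the inputs $P_{\bar k}^{S\cup\{w\}}(i+\tau_k)$, where $k\ne h$. By Property 1 and goodness,
$$P_{\bar k}^{S\cup\{w\}}(i+\tau_k)\subseteq P_{\bar k}^{S\cup\{u,w\}}(i+\tau_k)=P_{\bar k}^{S\cup\{u\}}(i+\tau_k)=P_{\bar k}(i+\tau_k).$$
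The claim follows from monotonicity of the update.

For $i\in[L]$, let
$$a(i)\triangleq\sum_u\log|K_{(u,i)}(P)|,$$
computed with the codes of $\mathsf N'$.

**Lemma 20.** *It holds that $a(1)\ge M\chi^*$.*

*Proof.* For any $L'\ge1$, the valid configurations of $\mathsf N_{L'}$ form a group, and its projections form a trim subcode. By Property 3, the restriction of this group to the nodes at position $1$ has at most $e^{a(1)}$ elements. After a shift, the kernel of the restriction is the group of valid configurations of $\mathsf N_{L'-1}$, which we take to be trivial for $L'=1$. By induction,
$$\log Z(\mathsf N_{L'})\le L'a(1).$$

On the other hand, lift an optimal subcode of $\mathsf N$ to $\mathsf N_{L'}$, with trivial groups at the terminal nodes. Every edge of $\tilde{\mathsf N}$ has at most $L'+W$ copies. Theorem 8 and Corollary 11 give
$$\log Z(\mathsf N_{L'})\ge L'M\chi^*-WM\Lambda.$$
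Divide by $L'$ and let $L'\to\infty$. ∎

For an edge $e=(u,v)$ with port $h$ at $u$, define
$$g_e(i,j)\triangleq\log|P_h(i)\cap P_{\bar h}(j)|,$$
$$D_e(i,j)\triangleq g_e(i+1,j+1)-g_e(i+1,j)-g_e(i,j+1)+g_e(i,j),$$
$$c_e\triangleq\sum_{i\in\mathbb Z}D_e(i,i+\tau_e).$$
By (1), $D_e\ge0$. Since $g_e(i,j)=0$ whenever $i\le0$ or $j\le0$, telescoping gives $\sum_{i,j}D_e(i,j)\le\log|G_e|$. The array $D_e$ does not depend on $\tau_e$, and different values of $\tau_e$ select disjoint diagonals. Therefore
$$\mathbb E\sum_ec_e\le\frac{M\Lambda}W.\tag{15}$$

**Lemma 21.** *On $\mathsf N'$, it holds that $B(P)\ge L\big(a(1)-\sum_ec_e\big)-WM\Lambda$.*

*Proof.* Let $1\le i<L$. Change the inputs of a node $u$ from their values at position $i$ to their values at position $i+1$, one port at a time. When port $h$ is changed, the current SPA output at $h$ contains $P_h(i)$, because $P$ is a subsolution and the other inputs have only grown. By (2) and (1), the logarithm of the order of the node group increases by at least
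$$\log\big[P_{\bar h}(i+\tau_h+1)\cap P_h(i):P_{\bar h}(i+\tau_h)\cap P_h(i)\big].$$

Fix $r\in[L]$, and sum over all ports and all $1\le i<r$. This bounds $a(r)-a(1)$ from below by a sum over the edges. Writing $\tau=\tau_e$, the contribution of $e$ is
$$\sum_{i<r}\big(g_e(i,i+\tau+1)-g_e(i,i+\tau)\big)+\sum_{j<r}\big(g_e(j-\tau+1,j)-g_e(j-\tau,j)\big).$$
Here we have added the terms with $i\le0$ or $j\le0$, which vanish. All terms are non-negative, so we may keep only those with $i<r-W$ and pair each with $j=i+\tau$. The contribution of $e$ is then at least
$$\sum_{i<r-W}\big(g_e(i+1,i+\tau+1)-g_e(i,i+\tau)-D_e(i,i+\tau)\big)\ge g_e(r-W,r-W+\tau)-c_e.$$
Summing over $r\in[L]$ gives
$$\sum_{r=1}^La(r)-\sum_e\sum_{i\le L-W}g_e(i,i+\tau_e)\ge L\Big(a(1)-\sum_ec_e\Big).$$

To obtain $B(P)$ from the left-hand side, add the terms of the terminal nodes, which are non-negative. Then subtract the terms of the edges $(e,i)$ with $L-W<i\le L$, which total at most $WM\Lambda$. ∎

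### C. Comparison with the SPA Fixed Point

By Lemma 7, the subsolution $P$ increases to a fixed point on $\mathsf N'$. Its beliefs are uniform on a subcode $K'$ with $\chi(K')\ge B(P)$. By Property 3, $K'\supseteq\hat K$.

Intersect every node group of $K'$ with the original local code of $\mathsf N_L$, and keep the edge groups. The result is a subcode $K''$ of $\mathsf N_L$ that still contains $\hat K$. Put $\Lambda_u\triangleq\sum_{e\in\partial u}\log|G_e|$. The intersection lowers $\chi$ by at most $L\sum_{u\text{ bad}}\Lambda_u$ at the bad nodes, and by at most $WM\Lambda$ at the terminal nodes.

Since $\hat K$ is the largest trim subcode of $\mathsf N_L$, it is also the largest trim subcode of $K''$. Lemmas 5, 20, and 21 now give
$$\chi(\hat K)\ge\chi(K'')\ge L\Big(M\chi^*-\sum_ec_e-\sum_{u\text{ bad}}\Lambda_u\Big)-2WM\Lambda.$$
Finally, use (15), Lemma 19, the identity $\sum_u\Lambda_u=2M\Lambda$, and $L=W^2$. We obtain
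$$\mathbb E\,\delta\le\frac\Lambda W+\frac{4\Lambda}W+\frac{2\Lambda}W=\frac{7\Lambda}W.\qquad∎$$
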